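\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newcommand{\WCD}{\mathrm{WCD}}
\newcommand{\Wc}{W^{\mathrm{cut}}}

\begin{document}

\title{Optimal Service Curves and Exact Worst-Case Delays in Ring Networks under Arbitrary Multiplexing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pay Multiplexing Only at Convergence points (PMOC) theorem of Amari and Mifdaoui gives a rate-latency service curve to a flow crossing a ring. Later fixed-point methods cover higher loads, but they also give only upper bounds. In this paper, we determine all the rate-latency service curves of a flow, and hence its exact worst-case delay, in a unidirectional ring with leaky-bucket flows, strict rate-latency nodes, arbitrary multiplexing and utilization below one. The least latency at each rate is the limit of an explicit sequence of linear programs. If some node has positive latency, the convergence is geometric. If none has, the $L$-th program gives the delay within a factor $1+O(1/L)$. The constants are explicit and depend on the network parameters. We then obtain the exact delay in closed form for regular broadcast rings, and for regular rings of any degree that satisfy an explicit load condition. These formulas show that PMOC and fixed-point bounds obtained by cutting the ring can exceed the true delay by an arbitrarily large factor. Finally, for zero latencies, we show that the exact delay can be irrational for integer data and discontinuous in the flow rate.
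\end{abstract}

\begin{IEEEkeywords}
Network Calculus, ring, cyclic dependencies, arbitrary multiplexing, service curve, exact worst-case delay, linear programming
\end{IEEEkeywords}

%======================================================================
\section{Introduction}

Rings are used in avionics and industrial networks because they provide redundancy with little cabling. Certifying such a network requires a bound on the delay of each flow, and any pessimism in that bound is paid for in unused capacity. It is therefore natural to ask for the best bound that the traffic and node specifications allow.

The difficulty comes from cyclic dependencies. The traffic that delays a \emph{flow of interest} (f.o.i) has itself been delayed upstream, possibly by earlier data of the f.o.i. This chain of causes can go around the ring any number of times, and it meets the same sources at each turn.

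Amari and Mifdaoui \cite{AM} derived an end-to-end service curve for rings, called PMOC, in which an interfering burst is paid once per convergence point. Bouillard \cite{B18,B19} later combined an exact analysis of trees with a fixed point, and obtained finite bounds for rings at every utilization below one. Both approaches cut the cycle and treat the traffic at the cut as a new source. Exact worst cases are known for feed-forward networks \cite{BJT,BN}, but we know of no such result for rings.

Our results concern one unidirectional ring under arbitrary multiplexing, with leaky-bucket flows, strict rate-latency nodes and utilization below one. As in \cite{BJT}, ``exact'' refers to all behaviors that these specifications allow. The contributions are the following:
\begin{itemize}
\item First, we replace the PMOC theorem \cite[Th.~4]{AM} by a necessary and sufficient condition. For every rate, we characterize the least latency of a service curve offered to the f.o.i. The infinite rate gives the exact worst-case delay (Theorem~\ref{th:main}).

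\item Second, we compute these values by linear programming, with certified upper and lower bounds (Theorem~\ref{th:conv}). If some latency is positive, $O(\kappa\log(1/\epsilon))$ turns of the ring give relative error $\epsilon$, for an explicit condition number $\kappa$. If all latencies are zero, $O(1/\epsilon)$ turns suffice for the delay, again with a constant that depends on the parameters.

\item Third, we give the exact delay in closed form for regular broadcast rings, and for other regular rings under an explicit load condition (Theorem~\ref{th:reg}). On broadcast rings with zero latencies, cutting the ring loses a factor that is unbounded as the utilization tends to one (Corollary~\ref{cor:gap}).

\item Finally, we exhibit zero-latency rings whose exact delay is irrational for integer data (Proposition~\ref{pr:irr}), or jumps at a critical flow rate (Proposition~\ref{pr:jump}). Thus no finite linear program with rational coefficients can be exact in general.
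\end{itemize}

Sections~\ref{sec:bg} and~\ref{sec:model} give the background and the model. Section~\ref{sec:conv} reviews the existing methods. Section~\ref{sec:main} presents the exact analysis and compares it with these methods. The two longest proofs are in the appendices.

%======================================================================
\section{Network Calculus Background}
\label{sec:bg}

We follow \cite{LBT}. Traffic is described by cumulative functions on $[0,\infty)$, which are nondecreasing, left-continuous and zero at time $0$. A flow with cumulative arrivals $A$ is \emph{$(\sigma,\rho)$-constrained} if $A(t)-A(s)\le\sigma+\rho(t-s)$ for all $s\le t$.

The \emph{rate-latency} curve is $\beta_{r,\vartheta}(t)=r[t-\vartheta]^+$. We allow $r=\infty$, in which case the curve is $0$ for $t\le\vartheta$ and $+\infty$ afterwards, and we set $1/\infty=0$. A system with input $A$ and output $D$ offers the \emph{service curve} $\beta$ if
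\begin{equation}\label{eq:sc}
D(t)\ge\inf_{0\le s\le t}\{A(s)+\beta(t-s)\}\qquad\text{for all }t\ge0.
\end{equation}
The curve is \emph{strict} if $D(t)-D(s)\ge\beta(t-s)$ whenever the backlog $A-D$ is positive throughout $(s,t]$.

The \emph{virtual delay} at time $t$ is $\inf\{d\ge0:A(t)\le D(t+d)\}$. The curve $\beta_{\infty,\vartheta}$ is a service curve exactly when $D(t+\vartheta)\ge A(t)$ for all $t$. Hence the supremum of the virtual delay is the infimum of such $\vartheta$.

%======================================================================
\section{System Model}
\label{sec:model}

We use the mono-ring model of \cite{AM}. Upper indices refer to nodes and lower indices to flows.
\begin{itemize}
\item The ring has $M\ge2$ nodes, labelled modulo $M$, and carries a finite set $I$ of flows. Flow $i$ crosses $h_i\le M$ consecutive nodes. We write $i\ni k$ if it crosses node $k$. Every node is crossed by some flow.

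\item The arrivals $A_i$ at the source of flow $i$ are $(\sigma_i,\rho_i)$-constrained, with $\sigma_i,\rho_i>0$. The output of flow $i$ at node $k$ is $D_i^k$. Its input $A_i^k$ equals $A_i$ at its first node and $D_i^{k-1}$ at the others, and $D_i^k\le A_i^k$.

\item Node $k$ offers the strict service curve $\beta_{R^k,T^k}$ to the aggregate of its flows, with $0<R^k<\infty$ and $T^k\ge0$. The order of service between flows is arbitrary, and the service rate has no upper bound.

\item The utilization $U=\max_k\sum_{i\ni k}\rho_i/R^k$ satisfies $U<1$.
\end{itemize}

A \emph{trajectory} is a family of cumulative functions satisfying these conditions. We fix a f.o.i $f$, label its first node $1$, and consider its subpath $\mathbb P_f(n)$ through nodes $1,\dots,n$, where $n\le h_f$. A curve is \emph{offered to $f$ along $\mathbb P_f(n)$} if \eqref{eq:sc} holds for $(A_f,D_f^n)$ in every trajectory. The worst-case delay $\WCD$ is the supremum of the virtual delay of this pair over all times and trajectories.

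A ring is \emph{regular of degree $h$}, with $2\le h\le M$, if every node has the curve $\beta_{R,T}$ and is the first node of exactly one flow, and every flow is $(\sigma,\rho)$-constrained and has $h$ hops. Then $U=h\rho/R$. The case $h=M$ is the \emph{broadcast} ring. For regular rings we take $n=h$ and write $\hat R=R-(h-1)\rho$.

%======================================================================
\section{Conventional Analysis Methods and Limitations}
\label{sec:conv}

\subsection{The PMOC Method}

Theorem~4 of \cite{AM} gives a service curve of rate $\min_{1\le k\le n}(R^k-\sum_{i\ni k,\,i\ne f}\rho_i)$. Its latency contains the burst of an interfering flow at each point where that flow joins the f.o.i. The bursts at node $1$ are unknown and are found from a linear system.

In a regular ring, let $X$ be the sum of these unknown bursts. The PMOC latency over $m$ hops is $(mRT+(m-1)\sigma+X)/\hat R$, and $X$ is $(h-1)\sigma$ plus $\rho$ times the sum of these latencies over $1\le m<h$. For $2(h-1)\rho<R$, the resulting delay bound is
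\begin{equation}\label{eq:pmoc}
\frac{h(\sigma+RT)+X}{\hat R},\qquad
X=\frac{(h-1)\sigma\hat R+\rho\left[\binom h2RT+\binom{h-1}2\sigma\right]}{R-2(h-1)\rho}.
\end{equation}

\subsection{Fixed-Point and Backlog-Based Methods}

The time stopping method \cite{Cruz} solves a fixed-point equation on the bursts, and may fail at moderate loads. Backlog-based arguments \cite{TG,LBT} prove the stability of rings, with large bounds. The closest work to ours is that of Bouillard \cite{B18,B19}. She cuts a cyclic network into trees, computes exact backlogs in the trees, and closes the system by a fixed point on individual or aggregated bursts. In particular, the finiteness of $\WCD$ for $U<1$ is already known \cite{B18}. The methods of \cite{TLM,B20} assume FIFO multiplexing, which is a different model.

\subsection{Discussion}

Two ingredients of our analysis come from the feed-forward theory. The first is to follow the starts of backlogged periods backwards along a path \cite{SZM,SZF}, and to write the resulting constraints as a linear program \cite{BJT}. The second is the shape of a worst-case trajectory in a tandem, where each node serves slowly during one period and then releases its whole backlog \cite{BJT,BN}.

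In a ring, the backward chain need not end, and its successive turns share the same leaky buckets. Cutting the ring forgets this sharing. We keep it, prove that the resulting infinite program is exact, and show how to truncate it with a controlled error.

%======================================================================
\section{Exact Analysis of Ring Networks}
\label{sec:main}

\subsection{Illustrative Example}

Consider the broadcast ring with $M=2$ and $T=0$. The interfering flow joins the f.o.i twice, once at each node, and \eqref{eq:pmoc} gives $2\sigma/(R-\rho)+\sigma/(R-2\rho)$. This charges a full burst at node $2$ and an enlarged burst at node $1$. However, both bursts come from one bucket, which needs time to refill. Theorem~\ref{th:reg} will show that the exact delay is $2\sigma/(R-\rho)$. It stays bounded as $U\to1$, whereas the PMOC bound diverges.

In general, the worst case is approached by a single backlog that travels around the ring, possibly many times, before it delays the f.o.i. Each node holds this backlog for some time, serves part of it, and passes the rest on. What remains to be optimized is the duration of each stay and the data served during it.

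\subsection{Service Curve for a Flow of Interest}

We unroll the ring backwards from node $n$. Each integer $j\le n$ is a \emph{stage}, located at node $j$ modulo $M$. We write $R^j$, $T^j$ and $i\ni j$ accordingly. A stage $a\le n$ is an \emph{entry} of flow $i$ if it is located at the first node of $i$. The corresponding \emph{passage} consists of the stages $a,\dots,\min(a+h_i-1,n)$. The entries of $f$ are $1,1-M,1-2M,\dots$

\begin{Definition}[Schedule]
Let $r\in(0,\infty]$. A schedule consists of durations $\Delta_j\ge0$, amounts $y_{ij}\ge0$ with $y_{ij}=0$ unless $i\ni j$, and a value $\theta\in\mathbb R$. With the notation $e_i[a,b]=\sum_{j=a}^b(y_{ij}-\rho_i\Delta_j)$, called the excess of $i$ over $[a,b]$, they must satisfy
\begin{align}
R^j(\Delta_j-T^j)&\le\textstyle\sum_i y_{ij} &&\text{for every stage } j,\tag{C1}\\
e_i[a,b]&\le\sigma_i &&\text{for every flow $i$, entry $a$ of $i$, and } a\le b\le n,\tag{C2}\\
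e_f[a,n]+\rho_f\theta&\le\sigma_f &&\text{for every entry $a$ of } f,\tag{C3}\\
\theta&\le\textstyle\sum_{j=a}^n(\Delta_j-y_{fj}/r) &&\text{for every entry $a$ of } f.\tag{C4}
\end{align}
The schedule has depth $L\ge1$ if $\Delta_j$ and $y_{ij}$ vanish for $j\le-LM$. We denote by $\Theta_L(r)$ the largest value of a schedule of depth $L$, and set $\Theta(r)=\sup_L\Theta_L(r)$.
\end{Definition}

Constraint (C1) keeps node $j$ busy during stage $j$. Constraint (C2) imposes one leaky bucket on all the passages of a flow. Constraints (C3) and (C4) locate the arrival of the delayed bit and its departure from a reference server of rate $r$, as in the guaranteed-rate description of rate-latency curves \cite{LBT}. For $r=\infty$, (C4) reduces to $\theta\le\Delta_1+\dots+\Delta_n$.

At depth $L$, all entries $a\le-LM$ of a flow give the same constraints. So $\Theta_L(r)$ is the value of a linear program with $O(LM|I|)$ variables and $O(L^2M|I|)$ constraints. It is nondecreasing in $L$, and nonnegative because the zero schedule is feasible.

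\begin{Theorem}[Optimal Service Curves in Ring Networks]\label{th:main}
Under the assumptions of Section~\ref{sec:model}, let $r\in(0,\infty]$ and $\vartheta\ge0$. Then $\Theta(r)$ is finite, and $\beta_{r,\vartheta}$ is offered to $f$ along $\mathbb P_f(n)$ if and only if $\vartheta\ge\Theta(r)$. In particular, $\WCD=\Theta(\infty)$.
\end{Theorem}

The proof is in Appendix~\ref{app:main}. At the PMOC rate, $\Theta(r)$ is therefore at most the PMOC latency, and no analysis of this model can give a smaller one.

\subsection{Computation of the Latency and the Delay}

We use the following constants, where $R_i$ is the smallest rate on the path of flow $i$:
\[
B=\sum_i\sigma_i+\sum_{k=1}^MR^kT^k,\quad
\bar\tau=\frac{2B}{(1-U)^2\min_kR^k},\quad
T_\Sigma=\sum_{k=1}^MT^k,\quad
\chi=\max_i\frac{\rho_i}{\sigma_i},\quad
\Lambda=\sum_i\frac{\rho_i}{R_i}.
\]
We set $\eta=\Lambda/(\Lambda-1)$ if $\Lambda>1$, and $\eta=1$ otherwise. We will also use summation by parts:
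\begin{equation}\label{eq:abel}
\sum_{j=a}^bw_jx_j=w_a\sum_{j=a}^bx_j+\sum_{c=a+1}^b(w_c-w_{c-1})\sum_{j=c}^bx_j.
\end{equation}
If $w$ is nonnegative and nondecreasing and every tail sum $\sum_{j=c}^bx_j$ is at most $\sigma$, then \eqref{eq:abel} is at most $w_b\sigma$.

\begin{Lemma}\label{lem:lap}
In a schedule of finite depth, any $M$ consecutive stages last at most $\bar\tau$. Hence $\Theta(r)\le\bar\tau$.
\end{Lemma}

\begin{proof}
Fix $b\le n$, and let $V_N$ be the sum of $R^j\Delta_j$ over the $NM$ stages ending at $b$. At most $N+1$ passages of each flow meet these stages, and they all begin within the $(N+1)M$ stages ending at $b$. Sum (C1) over the $NM$ stages and apply (C2) to each of these passages, cut at $b$. This gives $V_N\le(N+1)B+UV_{N+1}$. The sequence $V_N$ is bounded because the depth is finite. Therefore
\[
V_1\le B\sum_{N\ge1}(N+1)U^{N-1}\le \frac{2B}{(1-U)^2}.
\]
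The last claim follows from (C4) with $a=1$, since $n\le M$.
\end{proof}

\begin{Lemma}\label{lem:trunc}
(i) Suppose that a family of variables satisfies (C1)--(C4) with every $\sigma_i$ replaced by $(1+\epsilon)\sigma_i$, where $\epsilon\ge0$. Dividing all the variables by $1+\epsilon$ gives a schedule.

(ii) Every schedule with $\sum_j\Delta_j<\infty$ has $\theta\le\Theta(r)$.
\end{Lemma}

\begin{proof}
Part (i) holds because (C4) is homogeneous and $T^j\ge0$. For (ii), set to zero all stages $j\le-LM$, whose total duration $\delta_L$ tends to $0$. Constraint (C1) is preserved. So is (C4), because its instances with $a<1-LM$ become the instance $a=1-LM$. The left sides of (C2) and (C3) increase by at most $\rho_i\delta_L$. By (i), $\theta\le(1+\chi\delta_L)\Theta_L(r)$. Let $L\to\infty$.
\end{proof}

Plain truncation gives no rate of convergence, because the discarded stages may carry a large backlog. The next lemma, proved in Appendix~\ref{app:ramp}, builds that backlog up gradually over $L$ turns.

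\begin{Lemma}\label{lem:ramp}
Consider a schedule, possibly of infinite depth, with $\theta\ge0$. Suppose that any $M$ consecutive stages last at most $\tau$, where $\tau>0$ and $\tau\ge\max_kT^k$.

(a) For every $L$, $\Theta_L(r)\ge(1-e^{-LT_\Sigma/\tau})\,\theta$.

(b) Suppose that $T_\Sigma=0$ and $r=\infty$, and that either $\Lambda>1$ or the depth is finite. Then $\theta\le(1+2\chi\eta\tau/L)\,\Theta_L(\infty)$ for every $L$.
\end{Lemma}

\begin{Theorem}[Certified Computation]\label{th:conv}
Under the assumptions of Section~\ref{sec:model}, the following hold for every $L\ge1$. If $T_\Sigma>0$, then for every $r\in(0,\infty]$,
\[
\Theta_L(r)\le\Theta(r)\le\frac{\Theta_L(r)}{1-e^{-L/\kappa}},\qquad\kappa=\frac{\bar\tau}{T_\Sigma}.
\]
If $T_\Sigma=0$, then
\[
\Theta_L(\infty)\le\WCD\le\Big(1+\frac{2\chi\eta\bar\tau}{L}\Big)\Theta_L(\infty).
\]
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:lap}, Lemma~\ref{lem:ramp} applies with $\tau=\bar\tau$ to every schedule of finite depth and nonnegative value. Take the supremum over these schedules and use Theorem~\ref{th:main}.
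\end{proof}

For $T_\Sigma>0$, one linear program of depth $\lceil\kappa\ln(1+1/\epsilon)\rceil$ thus gives a valid service curve whose latency is within a factor $1+\epsilon$ of the optimum. In a regular ring, $\kappa=2(1+\sigma/(RT))/(1-U)^2$, which does not depend on $M$.

\subsection{Special Case: Regular Ring Networks}

For a regular ring of degree $h$, define
\[
S=\binom h2\frac{\rho}{R-h\rho},\qquad
\Wc=\frac{(2h-1+S)\,\sigma+(h+S)\,RT}{\hat R}.
\]

\begin{Theorem}[Exact Delay in Regular Ring Networks]\label{th:reg}
Consider a regular ring of degree $h$ with $h\rho<R$.

(i) We have $\WCD\le\Wc$, with equality if $(M-h)\rho RT>(R-M\rho)\sigma$. In particular, equality holds whenever $M\rho>R$.

(ii) If $h=M$, then
\[
\WCD=\frac{M\sigma+(M+S)\,RT}{\hat R}.
\]
\end{Theorem}

\begin{proof}
\emph{Upper bounds.} Let $\lambda_j=1$ for $j\ge1$, and define $\lambda_0,\lambda_{-1},\dots$ successively by
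\begin{equation}\label{eq:lam}
R\lambda_j=\rho(\lambda_j+\dots+\lambda_{j+h-1}).
\end{equation}
Thus $\lambda_j$ is the average of the next $h-1$ weights, multiplied by $(h-1)\rho/(R-\rho)<1$. By induction, $\lambda$ is nonnegative and nondecreasing, and it decays geometrically as $j\to-\infty$. Summing \eqref{eq:lam} over $j\le0$ gives $\sum_{j\le0}\lambda_j=S$.

Take a schedule of finite depth with $r=\infty$, and put $E=\Delta_1+\dots+\Delta_h$. Each stage $a\le h$ is an entry of exactly one flow. Let $x_a$ be the excess of this flow over the corresponding passage, increased by $\rho\theta$ if $a=1$. Multiply (C1) by $\lambda_j$, sum over $j$, and bound $\lambda_j$ by $\lambda_{a+h-1}$ on the passage starting at $a$. We obtain
\[
\sum_{j\le h}R\lambda_j\Delta_j-(h+S)RT\le\sum_{a\le h}\lambda_{a+h-1}x_a-\rho\theta+\rho\sum_{j\le h}(\lambda_j+\dots+\lambda_{j+h-1})\Delta_j.
\]
The terms in $\Delta_j$ with $j\le0$ cancel by \eqref{eq:lam}. Since $\theta\le E$ by (C4),
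\begin{equation}\label{eq:key}
\hat R\,\theta\le(R-h\rho)E+\rho\theta\le(h+S)RT+\sum_{a\le h}\lambda_{a+h-1}x_a.
\end{equation}
By (C2) and (C3), $x_a\le\sigma$. The weights in the last sum add up to $S+2h-1$, so $\theta\le\Wc$.

If $h=M$, the passages of a flow are adjacent. Hence every tail sum of the $x_a$ belonging to one flow is at most $\sigma$, again by (C2) and (C3). By \eqref{eq:abel}, each flow contributes at most $\sigma$ to the last sum in \eqref{eq:key}. This gives the upper bound in (ii).

\emph{Lower bounds.} Put $\xi=\sigma$ in case (i) and $\xi=0$ in case (ii), and let $d=(\xi+RT)/(R-h\rho)$. Then $\xi\le(M-h)\rho d$; in case (i) this follows from the stated condition. Define a schedule as follows, with all other amounts equal to zero.
\begin{itemize}
\item Each stage $j<h$ lasts $d$, and serves the amount $\xi+h\rho d$ of the flow whose passage ends at $j$.
\item Stage $h$ serves the amount $\sigma$ of $f$, and the amount $\sigma+\rho\sum_{j=a}^h\Delta_j$ of the flow with entry $a$, for $2\le a\le h$. Its duration is the positive solution of (C1) with equality.
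\item The value is $\theta=E$.
\end{itemize}
Constraints (C1) and (C4) hold. From an entry to the stage before the next entry, a flow has excess $\xi-(M-h)\rho d\le0$. From an entry to any stage before the next entry, it has excess at most $\sigma$. This proves (C2). It also proves (C3), because $e_f[1,h]=\sigma-\rho E$. Adding the equalities (C1) for stages $1,\dots,h$ gives
\[
R(E-hT)=(h-1)(\xi+h\rho d)+h\sigma+\rho\Big[(h-1)E-\binom h2d\Big],
\]
that is, $\hat RE=h(\sigma+RT)+(h-1)\xi+S(\xi+RT)$. This is the claimed value in both cases.

It remains to see that $E\le\Theta(\infty)$. If $T>0$, apply Lemma~\ref{lem:ramp}(a) and let $L\to\infty$. If $T=0$ in case (i), then $\Lambda=M\rho/R>1$ and Lemma~\ref{lem:ramp}(b) applies. If $T=0$ in case (ii), then $d=0$ and the depth is finite.
\end{proof}

In a regular broadcast ring, each burst is therefore paid only once, although every interfering flow has two convergence points with the f.o.i. Outside the two cases of Theorem~\ref{th:reg}, the answer can be of a different nature. This already happens in the three-node ring used as an example in \cite{AM}.

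\begin{Proposition}[Irrational Delay]\label{pr:irr}
Let $M=3$, $h=2$, $T=0$ and $\rho\le2R/7$. Let $\zeta$ be the smaller root of $\rho(\zeta+1+\zeta^{-1})=R$. Then
\[
\WCD=\frac{2\zeta\sigma}{\rho}+\frac{\sigma}{R-\rho}.
\]
For $\sigma=\rho=1$ and $R=4$, this equals $10/3-\sqrt5$.
\end{Proposition}

\begin{proof}
The condition on $\rho$ gives $0<\zeta\le1/2$.

\emph{Upper bound.} Put $\lambda_j=\zeta^{2-j}$ for $j\le1$, and $\lambda_2=\rho/(R-\rho)=\zeta/(1+\zeta^2)$. Then $\lambda_0\le\lambda_2\le\lambda_1$. Define blocks of stages and weights by
\[
K_a=\{a,a+1,a+2\}\ \ (a\le-1),\quad K_0=\{0,1\},\quad K_1=\{1,2\},\quad K_2=\{2\},
\]
\[
p_a=\lambda_{a+1}\ \ (a\le0),\qquad p_1=\lambda_1,\qquad p_2=\lambda_2.
\]
Take a schedule of finite depth. Let $x_a$ be the excess over $K_a$ of the flow with entry $a$, increased by $\rho\theta$ if $a=1$. The blocks of one flow are adjacent and have nondecreasing weights. Hence (C2), (C3) and \eqref{eq:abel} give $\sum_ap_ax_a\le\sigma(2\zeta+\lambda_2)$. Moreover, $\lambda_j\le p_a$ on the passage starting at $a$. Multiplying (C1) by $\lambda_j$ and summing, we get
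\[
\sum_{j\le2}\Big(R\lambda_j-\rho\sum_{a:\,j\in K_a}p_a\Big)\Delta_j+\zeta\rho\theta\le\sigma(2\zeta+\lambda_2).
\]
The coefficient of $\Delta_j$ is $R\lambda_j-\rho(\lambda_{j-1}+\lambda_j+\lambda_{j+1})=0$ for $j\le0$. It is $R\zeta-\rho(\zeta^2+2\zeta)=\rho(1-\zeta)$ for $j=1$, and $(R-\rho)\lambda_2-\rho\zeta=\rho(1-\zeta)$ for $j=2$. As $\theta\le\Delta_1+\Delta_2$, we conclude that $\rho\theta\le\sigma(2\zeta+\lambda_2)$.

\emph{Lower bound.} Take $\Delta_j=2\sigma\zeta^{2-j}/\rho$ for $j\le1$, $\Delta_2=\sigma/(R-\rho)$ and $\theta=\Delta_1+\Delta_2$. Stage $j\le0$ serves $\rho(\Delta_{j-1}+\Delta_j+\Delta_{j+1})$ of the flow with entry $j-1$. Stage $1$ serves $\sigma$ of $f$, and $\sigma+\rho(\Delta_0+\Delta_1)$ of the flow with entry $0$. Stage $2$ serves $\sigma+\rho\Delta_2$ of the flow with entry $2$.

Then (C1) holds with equality, and (C4) holds. For $a\le-1$, the excess is zero over $K_a$, and at most $\rho\Delta_{a+2}\le2\zeta\sigma\le\sigma$ over its initial segments. From the entries $0$, $1$ and $2$, the excess never exceeds $\sigma$, and $e_f[1,2]=\sigma-\rho\theta$. So (C2) and (C3) hold. The durations are summable, and Lemma~\ref{lem:trunc}(ii) applies.
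\end{proof}

A finite linear program with rational coefficients has a rational optimum. The passage to the limit in Theorem~\ref{th:main} therefore cannot be replaced by any such program.

\begin{Proposition}[Discontinuous Delay]\label{pr:jump}
Let $M\ge5$, $h=M-1$ and $T=0$. As $\rho$ decreases to $R/M$, the limit of $\WCD$ is more than $M/4$ times its value at $\rho=R/M$.
\end{Proposition}

\begin{proof}
Let $\rho=R/M$, and take a schedule of finite depth and total duration $t$. Sum (C1) over all stages, and apply (C2) or (C3) to each flow from an early entry. This gives $Rt\le M(\sigma+\rho t)-\rho\theta$, so $\WCD\le M\sigma/\rho$. For slightly larger $\rho$, Theorem~\ref{th:reg}(i) gives $\WCD=\Wc$, which tends to $(M^2+M-4)\sigma/(4\rho)$ evaluated at $\rho=R/M$.
\end{proof}

The reason for the jump is that, once $M\rho>R$, the sources together can feed the travelling backlog faster than one node removes it. An arbitrarily small surplus then accumulates over many turns.

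\subsection{Performance Evaluation}

Call a delay bound for a regular ring with $M$ nodes \emph{replicable} if, for every $k\ge1$, the same number is also a valid bound for the regular ring with $kM$ nodes and the same $h,\sigma,\rho,R,T$. The PMOC bound \eqref{eq:pmoc} is replicable, since it does not involve $M$.

So is the fixed-point scheme of \cite[Sec.~3.2.1]{B18}. There, some arcs are cut, and the traffic at the cuts is described by a vector $\mathbf b$ of individual or aggregated bursts. An analysis of the resulting tandems gives a delay bound $G(\mathbf b)$ and output bursts $H(\mathbf b)$, both nondecreasing in $\mathbf b$. The final bound is the supremum of $G(\mathbf b)$ subject to $\mathbf b\le H(\mathbf b)$.

To see that it is replicable, repeat the cuts periodically on the ring with $kM$ nodes, which yields $k$ copies of the same tandems. Stop the sources at a finite time, so that the least valid bursts are finite. Let each coordinate of $\mathbf b$ be the largest of its $k$ copies. Then $\mathbf b\le H(\mathbf b)$ by monotonicity, and the delay is at most $G(\mathbf b)$.

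\begin{Corollary}[Cost of Cutting the Ring]\label{cor:gap}
Every replicable bound is at least $\Wc$. On the broadcast ring with $T=0$, it exceeds $\WCD$ by a factor of at least
\[
2-\frac1M+\frac{M-1}{2M}\cdot\frac{U}{1-U}.
\]
\end{Corollary}

\begin{proof}
Choose $k$ with $kM\rho>R$. By Theorem~\ref{th:reg}(i), the ring with $kM$ nodes has worst-case delay $\Wc$. For $h=M$ and $T=0$, Theorem~\ref{th:reg}(ii) gives $\Wc/\WCD=(2M-1+S)/M$, where $S=(M-1)U/(2(1-U))$.
\end{proof}

Table~\ref{tab:cmp} evaluates the formulas on a broadcast configuration from \cite{AM}, with $M=10$, $R=1$~Gb/s, $T=600$~ns and $\sigma=128$~bytes. At half load, the exact delay is about one fifth of the PMOC bound. At the three loads shown, it is at least $37\%$ below every replicable bound.

\begin{table}[htbp]
\centering
\caption{End-to-end delay in the ten-node broadcast ring, in $\mu$s}
\label{tab:cmp}
\begin{tabular}{|c|c|c|c|}
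\hline
$U$ & PMOC, Eq.~\eqref{eq:pmoc} & Best replicable bound, $\Wc$ & Exact, Theorem~\ref{th:reg}(ii)\\
\hline
0.1 & 29.9 & 28.9 & 18.2\\
0.5 & 179.7 & 59.6 & 34.4\\
0.9 & no finite bound & 480.1 & 213.4\\
\hline
\end{tabular}
\end{table}

%======================================================================
\section{Conclusion}

We have characterized the rate-latency service curves and the worst-case delay of a flow in a ring under arbitrary multiplexing, at every utilization below one. Finite linear programs approximate these quantities from below. They also give certified upper bounds, except when all latencies are zero and the rate $r$ is finite, where we prove convergence without a rate.

Two limitations remain. The required depth depends on the numerical values of the parameters, so we do not obtain an algorithm that is polynomial in the bit size of the input. Also, exactness is proved only for a single ring in the model of Section~\ref{sec:model}. Multiple rings, fixed priorities and upper bounds on link rates are not treated.

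%======================================================================
\appendices

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

Finiteness follows from Lemma~\ref{lem:lap}. The formula for $\WCD$ follows from the case $r=\infty$ and Section~\ref{sec:bg}. We prove the two implications, writing $\Theta=\Theta(r)$.

\subsection{The condition is sufficient}

Fix a trajectory and a time $t$. Put $t_n=t$, and let $t_{j-1}$ be the supremum of the times $s\le t_j$ at which node $j$ is empty. By left-continuity, node $j$ is empty at $t_{j-1}$, and it is backlogged throughout $(t_{j-1},t_j]$. Define
\[
\Delta_j=t_j-t_{j-1},\qquad y_{ij}=D_i^j(t_j)-D_i^j(t_{j-1})\quad(i\ni j).
\]
The strict service curves give (C1), and $\sum_j\Delta_j\le t$.

Since node $j$ is empty at $t_{j-1}$, the term $D_i^j(t_{j-1})$ equals $A_i(t_{j-1})$ if $j$ is an entry of $i$, and $D_i^{j-1}(t_{j-1})$ otherwise. Hence, for $b$ in the passage starting at $a$,
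\[
\sum_{j=a}^by_{ij}=D_i^b(t_b)-A_i(t_{a-1})\le A_i(t_b)-A_i(t_{a-1}).
\]
Between passages, $y_{ij}=0$ and $A_i$ is nondecreasing. Adding over successive turns shows that $\sum_{j=a}^by_{ij}\le A_i(t_b)-A_i(t_{a-1})$ for every entry $a$ and every $b\ge a$. This proves (C2). For $f$, we keep the equality on the last passage and obtain
\begin{equation}\label{eq:Z}
0\le Z_a:=\sum_{j=a}^ny_{fj}\le D_f^n(t)-A_f(t_{a-1})\qquad\text{for every entry $a$ of $f$}.
\end{equation}
The largest value allowed by (C3) and (C4) is the finite number
\[
\theta=\inf_a\ \min\Big\{t-t_{a-1}-\frac{Z_a-\sigma_f}{\rho_f},\ \ t-t_{a-1}-\frac{Z_a}{r}\Big\}.
\]
By Lemma~\ref{lem:trunc}(ii), $\theta\le\Theta$. So for any $\vartheta>\Theta$, there is an entry $a$ for which one of the two terms is less than $\vartheta$.
\begin{itemize}
\item If it is the first term, let $s=\max(t_{a-1},t-\vartheta)$. The arrival constraint gives $A_f(s)\le A_f(t_{a-1})+Z_a$. By \eqref{eq:Z}, $A_f(s)\le D_f^n(t)$, while $\beta_{r,\vartheta}(t-s)=0$.
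\item If it is the second term, then $\beta_{r,\vartheta}(t-t_{a-1})\le Z_a$. By \eqref{eq:Z}, $A_f(s)+\beta_{r,\vartheta}(t-s)\le D_f^n(t)$ for $s=t_{a-1}$.
\end{itemize}
Thus \eqref{eq:sc} holds for every $\vartheta>\Theta$. It extends to $\vartheta=\Theta$ by uniform convergence of the curves if $r<\infty$, and by left-continuity of $A_f$ if $r=\infty$.

\subsection{The condition is necessary}

Let $0\le\vartheta<\Theta$, and take a schedule of some depth $L$ with $\theta>\vartheta$. We may assume that $\Delta_j>0$ for $-LM<j\le n$. Indeed, setting $\Delta_j=\delta$ and $y_{ij}=R^j\delta$ for $i\ni j$ on these stages gives a schedule, if $\delta>0$ is small and its value is negative enough. We can form a convex combination in which this schedule has a small weight.

Put $t_j=\sum_{l\le j}\Delta_l$. Stage $j$ will occupy the interval $(t_{j-1},t_j]$. Let $Y_i$ be the continuous function on $[0,t_n]$ that is linear on each stage and satisfies $Y_i(t_j)=\sum_{l\le j}y_{il}$.

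\emph{Arrivals.} For an entry $a$ of flow $i$, define
\[
G_{ia}(t)=Y_i(t_{a-1})+\sigma_i+\rho_i(t-t_{a-1}).
\]
By (C2) and linearity, $Y_i\le G_{ia}$ on $[t_{a-1},t_n]$. The \emph{turn} of $a$ is the interval $(t_{a-1},t_{\min(a+M-1,n)}]$. Let $C_{ia}=Y_i(t_{a+M-1})$ if $a+M\le n$, and $C_{ia}=+\infty$ for the last entry. Set $A_i(0)=0$ and, on the turn of $a$,
\[
A_i(t)=\min\Big\{C_{ia},\ \min_{a'\le a}G_{ia'}(t)\Big\},
\]
where $a'$ ranges over the entries of $i$. Only finitely many of these functions are distinct. After $t_n$, keep $A_i$ constant.

We have $Y_i\le A_i$ on $[0,t_n]$, and $A_i(t_{a-1})=Y_i(t_{a-1})$ for each entry $a$. Hence $A_i$ is nondecreasing and left-continuous. It is also concave on the closure of each turn.

To check the arrival constraint, let $s<t\le t_n$. If $s=0$, bound $A_i(t)$ by $G_{ia'}(t)$ for an entry with $t_{a'-1}=0$. Otherwise, let $s$ lie in the turn of $a$. If $A_i(s)=G_{ia'}(s)$ for some $a'\le a$, then $A_i(t)\le G_{ia'}(t)=A_i(s)+\rho_i(t-s)$. If $A_i(s)=C_{ia}$, then either $t$ is in the same turn and $A_i(t)=A_i(s)$, or $A_i(t)\le G_{i,a+M}(t)\le A_i(s)+\sigma_i+\rho_i(t-s)$.

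\emph{Departures.} During stage $j$, define the outputs of flow $i$ as follows. If $i\ni j$, the nodes of its path before node $j$ output $A_i(t)$, while node $j$ and the later nodes output $Y_i(t)$. If $i$ does not cross node $j$, all its nodes output $A_i(t)$. After $t_n$, all its nodes output $A_i(t)$.

Within a turn, each node switches at most once, from $Y_i$ to $A_i$, and the two functions agree when the next turn begins. So the outputs are nondecreasing and left-continuous. They are causal because $Y_i\le A_i$.

Only node $j$ can be backlogged during stage $j$, and no node is backlogged after $t_n$. Since $M\ge2$ and the stages $-LM<j\le n$ have positive length, every backlogged interval of a node lies within one stage. On $[t_{j-1},t_j]$, the output of node $j$ is $\sum_{i\ni j}Y_i$. By (C1), it grows at a constant rate of at least $\beta_{R^j,T^j}(\Delta_j)/\Delta_j$. The ratio $\beta_{R^j,T^j}(u)/u$ is nondecreasing in $u$, so the strict service curve holds on every subinterval. We have built a trajectory.

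\emph{Violation of the service curve.} Let $\ell=D_f^n(t_n)=Y_f(t_n)$. Choose $\theta'$ with $\vartheta<\theta'<\theta$, and put $u=t_n-\theta'$. By (C4), $t_0<u<t_n$. On $(t_0,t_n]$ we have $A_f=\min_aG_{fa}$, so (C3) gives
\[
A_f(s)\ge A_f(u)\ge\ell+\rho_f(\theta-\theta')\qquad(u\le s\le t_n).
\]
Now let $s<u$. If $r=\infty$, then $\beta_{r,\vartheta}(t_n-s)=+\infty$. If $r<\infty$, the inequality $A_f(s)+r(u-s)\ge\ell$ holds at every point $s=t_{a-1}$ by (C4), and at $s=u$ by the last display. By concavity on each turn, it holds on all of $[0,u]$. Hence
\[
A_f(s)+\beta_{r,\vartheta}(t_n-s)\ge\ell+r(\theta'-\vartheta).
\]
The infimum in \eqref{eq:sc} at time $t_n$ is therefore strictly larger than $D_f^n(t_n)$, and $\beta_{r,\vartheta}$ is not offered to $f$.\hfill$\square$

%======================================================================
\section{Proof of Lemma~\ref{lem:ramp}}
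\label{app:ramp}

Add an auxiliary stage $n+1$, which is not an entry, with $\Delta_{n+1}=0$, $y_{f,n+1}=\rho_f\theta$ and $y_{i,n+1}=0$ for $i\ne f$. Then (C3) becomes the case $b=n+1$ of (C2). For $c\le1$ and $c-1\le b\le n+1$, extending $[c,b]$ back to the last entry of $i$ that is at most $c$ gives
\begin{equation}\label{eq:back}
e_i[c,b]\le\sigma_i+\rho_i\sum_{j=c-M}^{c-1}\Delta_j\le\sigma_i+\rho_i\tau.
\end{equation}
Here the excess over an empty interval is zero. In the same way, (C4) gives
\begin{equation}\label{eq:back2}
\sum_{j=c}^n(\Delta_j-y_{fj}/r)\ge\theta-\tau\qquad(c\le1).
\end{equation}

\subsection{Part (a)}

We scale the schedule by increasing weights, and use the latencies to pay for their increase. Let $w_j=0$ for $j\le1-LM$, let
\[
w_{j+1}=w_j+(1-w_j)T^j/\tau\qquad(1-LM\le j\le0),
\]
and let $w_j=w_1$ for $j\ge1$. The weights are nondecreasing, lie in $[0,1]$, and satisfy $1-w_1=\prod_{k=1}^M(1-T^k/\tau)^L\le e^{-LT_\Sigma/\tau}$. Define
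\[
\Delta'_j=w_j\Delta_j+\tau(w_{j+1}-w_j),\qquad y'_{ij}=w_jy_{ij},\qquad\theta'=w_1\theta.
\]
The new durations and amounts vanish for $j\le-LM$. Since $\tau(w_{j+1}-w_j)\le(1-w_j)T^j$, we have $\Delta'_j-T^j\le w_j(\Delta_j-T^j)$, which gives (C1). For an entry $a$ of $i$ and $a\le b\le n+1$, \eqref{eq:abel} and \eqref{eq:back} give
\[
e'_i[a,b]\le w_a\sigma_i+(w_b-w_a)(\sigma_i+\rho_i\tau)-\rho_i\tau(w_{b+1}-w_a)\le\sigma_i.
\]
This proves (C2) and (C3). For an entry $a$ of $f$, \eqref{eq:abel} and \eqref{eq:back2} give
\[
\sum_{j=a}^n(\Delta'_j-y'_{fj}/r)\ge w_a\theta+(w_1-w_a)(\theta-\tau)+\tau(w_1-w_a)=\theta'.
\]
This proves (C4). Hence $\Theta_L(r)\ge w_1\theta$.

\subsection{Part (b)}

We replace the past of the schedule by a single turn. Such a turn may violate the buckets, so we average over $L$ possible positions for it.

Let $c\in\{1,1-M,\dots,1-(L-1)M\}$. We first find a duration $d\in[0,\eta\tau]$ and amounts $z_i\ge0$, depending on $c$, such that
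\begin{equation}\label{eq:P}
\sum_i\frac{z_i}{R_i}\ge d,\qquad z_i+e_i[c,b]\le\sigma_i+\rho_id\quad(i\in I,\ c-1\le b\le n+1).
\end{equation}

If $\Lambda>1$, take $d=\eta\tau$ and $z_i=\rho_id/\Lambda$. The first inequality is an equality. The second follows from \eqref{eq:back}, since $\rho_id-z_i=\rho_i\tau$.

If $\Lambda\le1$, the depth is finite, and we can put
\[
d=\sum_{j=c-M}^{c-1}\Delta_j,\qquad t=\sum_{j<c}\Delta_j,\qquad Q_i=\sum_{j<c}y_{ij},\qquad z_i=[Q_i-\rho_i(t-d)]^+.
\]
As the latencies are zero, (C1) gives $\sum_iQ_i/R_i\ge t$. Thus $\sum_iz_i/R_i\ge t-\Lambda(t-d)\ge d$. If $z_i=0$, the second inequality in \eqref{eq:P} is \eqref{eq:back}. If $z_i>0$, then $z_i+e_i[c,b]-\rho_id=e_i[a,b]$ for every sufficiently early entry $a$, and (C2) applies.

Now define a family of variables $\mathcal X^c$, with value $\theta$. It agrees with the given schedule on the stages $j\ge c$ and vanishes before $c-M$. On $J_c=\{c-M,\dots,c-1\}$, it serves the amount $z_i$ of flow $i$ at one stage $j$ with $i\ni j$ and $R^j=R_i$. By \eqref{eq:P}, the durations on $J_c$ can be chosen to satisfy (C1) and to add up to $d$. Constraint (C4) also holds, because $r=\infty$ and the stages $1,\dots,n$ are unchanged.

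Fix an entry $a$ of $i$ and $a\le b\le n+1$, and consider the excess of $i$ over $[a,b]$ in $\mathcal X^c$.
\begin{itemize}
\item If neither $a$ nor $b$ is in $J_c$, the interval lies before $J_c$, lies after it, or contains it. The excess is then $0$, $e_i[a,b]$ or $z_i-\rho_id+e_i[c,b]$, respectively. In each case it is at most $\sigma_i$.
\item Otherwise, the excess is at most $z_i+e_i[c,\max(b,c-1)]\le\sigma_i+\rho_i\eta\tau$.
\end{itemize}
The sets $J_c$ are disjoint, so the second case occurs for at most two values of $c$. The average of the $L$ families $\mathcal X^c$ has depth $L$ and value $\theta$. It satisfies (C1) and (C4), and it satisfies (C2) and (C3) with $\sigma_i+2\rho_i\eta\tau/L$ in place of $\sigma_i$. Lemma~\ref{lem:trunc}(i) now gives $\theta\le(1+2\chi\eta\tau/L)\,\Theta_L(\infty)$.\hfill$\square$

%======================================================================
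\end{document}
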